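# Convergence of Damped Batch Split-Complex Backpropagation without Bounds on the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study batch split-complex backpropagation for three-layered networks, assuming no bound on the weights of either layer and nothing about the stationary points. The learning rate is a small constant, and the hidden-layer step is damped only when the output weights exceed a chosen threshold. The hidden activation is tanh or logistic. The output activation is linear or arctan; analytic sigmoids such as tanh are also allowed if the inputs of the output neuron stay bounded. From every initial point, the error decreases to its limit at a polynomial rate and the hidden weights have an expansion in iterated logarithms. The output weights either converge or diverge in a fixed direction by an exact power-logarithmic law. An example shows that the undamped method can fail for every constant rate. For bounded o-minimal activations with two bounded derivatives, we also prove that the undamped method has convergent outputs under a small learning rate of order $1/(n\sqrt{\log n})$.

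## 1. Introduction

Complex-valued neural networks (CVNN) are a natural tool for signals that carry both amplitude and phase. They are often trained by split-complex backpropagation [1], in which a real activation function acts separately on the real and imaginary parts of each neuron's input. The batch version (BSCBP) is gradient descent on the square error over the whole training set.

Zhang, Zhang and Wu [2] analyzed BSCBP for three-layered CVNN with a small constant learning rate. Assuming that the output weights stay bounded, they showed that the error decreases and its gradient tends to zero. They also obtained convergence of the weights when there are finitely many stationary points, by a compactness argument that needs bounded hidden weights as well. For analytic activations the finiteness condition can be dropped [3], but boundedness remains. A penalty term enforces it [4], at the price of changing the error function. Without a penalty, rates for reaching an approximately stationary point of a real network are given in [5].

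Divergence of the weights does occur [6, 7]. For gradient flows of o-minimal functions, Do, Jentzen and Kuckuck recently proved directional convergence [8] and non-oscillation [9]. These theorems concern continuous time and give no rates. In discrete time, Soudry et al. [10] expanded the iterates of linear classifiers in iterated logarithms, with a bounded remainder.

Our aim is to remove the bound on the output weights from the theorem of [2], together with the conditions on the hidden weights and the stationary points. We show that this requires a change in the algorithm. We therefore use a damping factor that is inactive as long as the bound holds, and determine the asymptotics of both layers and of the error for the activations listed in the abstract. A second theorem covers more activations but needs a decaying learning rate.

The first proof iterates the control-function method of Kurdyka, Mostowski and Parusiński [11]. The second combines [9] with a classical shadowing argument (see [12]). Scaling hidden steps by the size of the output weights is also a familiar idea, used for example in [13].

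Section 2 describes the network and the algorithm, and Section 3 states the theorems. Section 4 contains the example, Section 5 the proofs, and Section 6 some closing remarks.

## 2. Network Structure and Learning Method

The network has $L$ input neurons, $M$ hidden neurons and one output neuron. Its hidden weights are $w=(w_1,\dots,w_M)\in\mathbb C^{ML}$, its output weights are $v\in\mathbb C^M$, and $W=(w,v)$. Superscripts $R$ and $I$ denote real and imaginary parts. For an input $z\in\mathbb C^L$ and real functions $f,g$, the network computes
$$U_m=w_m^Tz,\quad H_m=f(U_m^R)+if(U_m^I),\quad S=\sum_{m=1}^Mv_mH_m,\quad O=g(S^R)+ig(S^I).\tag{2.1}$$

Given samples $\{z^q,d^q\}_{q=1}^Q$, list the real and imaginary parts of the $S^q$ and the $d^q$ as $S_j$ and $d_j$, $1\le j\le2Q$. The error function is
$$E(W)=\frac12\sum_{q=1}^Q|O^q-d^q|^2=\sum_{j=1}^{2Q}\mu_j(S_j),\qquad\mu_j(t)=\tfrac12(g(t)-d_j)^2.\tag{2.2}$$
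Complex vectors are identified with real vectors of twice the length, and all gradients are real gradients.

Fix a threshold $\rho\ge1$. The *damped BSCBP algorithm* is
$$v^{n+1}=v^n-\eta\nabla_vE(W^n),\qquad w^{n+1}=w^n-\frac{\eta}{N_n^2}\nabla_wE(W^n),\qquad N_n=\max\Big\{1,\frac{\|v^n\|}{\rho}\Big\}.\tag{2.3}$$
While $\|v^n\|\le\rho$, this is exactly the algorithm of [2].

## 3. Main Results

Write $\log_0n=n$ and $\log_{j+1}n=\log\log_jn$. The notation $a_n\sim b_n$ means $a_n/b_n\to1$. Our assumptions are as follows.

**(A1)** $f$ is $\tanh$ or the logistic function.

**(A2)** One of the following holds:

- (a) $g(t)=t$;
- (b) $g=\arctan$;
- (c) $g$ is real analytic, $g,g',g''$ are bounded, and $\sup_{n,j}|S_j(W^n)|<\infty$.

**(A3)** $f$ and $g$ are $C^2$, bounded together with their first two derivatives, and definable in a common o-minimal structure. Examples are tanh, the logistic function, arctan and erf.

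**Theorem 3.1.** *Assume (A1) and (A2). Let $\{W^n\}$ be generated by (2.3) from any $W^0$, with $0<\eta\le\eta_0$ and $\eta_0$ as in (5.2). Then the following hold.*

*(i) $E(W^{n+1})\le E(W^n)$ for all $n$, so $E(W^n)$ has a limit $E_\star$.*

*(ii) $\nabla_vE(W^n)\to0$ and $N_n^{-1}\nabla_wE(W^n)\to0$.*

*(iii) There exist $0\le k\le2ML+1$, pairs $(p_j,\alpha_j)\in\mathbb C^{ML}\times\mathbb R$, $1\le j\le k$, linearly independent over $\mathbb R$, a vector $w^\star$ and a constant $C_\star>0$ such that*
$$w^n=\sum_{j=1}^kp_j\log_jn+w^\star+o(1),\qquad N_n\sim C_\star\prod_{j=1}^k(\log_{j-1}n)^{\alpha_j}.\tag{3.1}$$
*Moreover, $\sum_n\|v^{n+1}/N_{n+1}-v^n/N_n\|<\infty$.*

*(iv) Put $(p_1,\alpha_1)=0$ if $k=0$. Then $0\le\alpha_1<1/2$ and*
$$\lim_{n\to\infty}\frac{\eta n\,(E(W^n)-E_\star)}{N_n^2}=\frac{\|p_1\|^2+\rho^2\alpha_1^2}{1-2\alpha_1}.\tag{3.2}$$
*For every $\kappa<1-2\alpha_1$,*
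$$E(W^n)-E_\star=O(n^{-\kappa}),\qquad\frac1n\sum_{m=n}^{2n}\|\nabla E(W^m)\|^2=O(n^{-2\kappa}).\tag{3.3}$$
*If $n(E(W^n)-E_\star)\to0$, then $W^n$ converges to a stationary point. Otherwise $\|W^n\|\to\infty$.*

By statement (iii), the output weights either converge or tend to infinity in a fixed direction. Statement (iv) ties their growth to the decay of the error and gives an exact criterion for convergence of the weights.

In cases (a) and (b), nothing is assumed about the trajectory. The condition in (c) is weaker than boundedness of $v^n$, and strictly so by Section 4. It is not used for (i) and (ii). Hence, when $g=\tanh$, it holds automatically if $E(W^0)<\frac12\min_j(1-|d_j|)^2$.

**Theorem 3.2.** *Assume (A3), take any $W^0$, and let*
$$W^{n+1}=W^n-\eta_n\nabla E(W^n),\qquad\eta_n=\frac{\eta}{(n+2)\sqrt{\log(n+2)}}.$$
*If $\eta>0$ is small enough, depending on $W^0$, the network and the samples, then the following hold.*

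*(i) $E(W^{n+1})\le E(W^n)$ for all $n$.*

*(ii) $\nabla E(W^n)\to0$.*

*(iii) Each real coordinate of $W^n$ has a limit in $[-\infty,\infty]$, and the network output converges for every input $z\in\mathbb C^L$.*

## 4. Example

Take $L=M=1$, $f=g=\tanh$, and the samples $z^q=q$, $d^q=\tanh q$ for $q=1,2$. Let $Z=\{W:E(W)\le\varepsilon\}$ with $\varepsilon>0$ small. We show that

*for every constant $\eta>0$ and almost every $W^0\in Z$, undamped BSCBP either increases the error at some step or has a gradient that does not tend to zero.*

For $w\ne0$, put $u=S^1-1$ and $\chi=2-H^2/H^1$, where the superscripts index the samples. Since
$$2\tanh t-\tanh2t=\frac{2\tanh^3t}{1+\tanh^2t},$$
the size of $\chi$ is comparable to $|H^1|^2$. Thus, on $Z$, $w$ is small and $vw$ is close to $1$. The residual
$$r=(S^1-1,S^2-2)=(u,\;2u-\chi(1+u))$$
has norm comparable to $|u|+|w|^2$. In particular, $Z$ has nonempty interior.

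The leading term of $\chi$ is homogeneous of degree two in $w$. Differentiating along $(\lambda^2u,\lambda w)$ at $\lambda=1$ gives $\dot r=2r+O(\|r\|^2)$, and so $\dot E=4E+O(\|r\|^3)>0$. Therefore $Z$ contains no stationary point. Any orbit starting in $Z$ with nonincreasing error and vanishing gradient must then have $|v^n|\to\infty$.

Let $\Gamma(W)=W-\eta\nabla E(W)$. On $Z$ the $\mu_j''$ are bounded below by a positive constant, so the Hessian blocks satisfy
$$E_{ww}\succeq(c|v|^2-C)I,\qquad E_{wv}=O(1),\qquad E_{vv}=O(|v|^{-2}).$$
By the Schur complement formula, $|\det\Gamma'|\to\infty$ as $|v|\to\infty$ in $Z$. The map $\Gamma$ is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$, so the number of nonsingular preimages of a point is at most some constant $m$ [14]. Choose $B$ with $|\det\Gamma'|\ge2m$ on $Z\cap\{|v|\ge B\}$.

Let $Y$ be a compact set of points whose orbits stay in this region. The area formula gives $\operatorname{vol}\Gamma^n(Y)\ge2^n\operatorname{vol}Y$. On the other hand, $w^n$ and $v^{n+1}-v^n$ are bounded, so $\operatorname{vol}\Gamma^n(Y)=O(n^2)$. Hence $Y$ is null. Since $\Gamma$ is analytic and $\det\Gamma'\not\equiv0$, preimages of null sets are null. This proves the claim.

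For the damped algorithm, Theorem 3.1 applies to every $W^0\in Z$. The sequence $w^n$ is bounded and $W^n$ cannot converge. Thus $k=1$ and $|v^n|\sim Cn^{\alpha_1}$ with $0<\alpha_1<1/2$.

## 5. Proofs

We prove four lemmas and then the theorems. We write $\Delta a_n=a_{n+1}-a_n$, and $c,C$ denote positive constants independent of $n$.

Let $c_1$ bound $|f|,|f'|,|f''|$, and put $\zeta=\max_q\|z^q\|$ and $K=\max\{1,c_1\sqrt{2M},c_1\zeta,c_1\zeta^2\}$. Each $S_j$ is linear in $v$, and differentiating (2.1) gives
$$\|\nabla_vS_j\|,\ \|\nabla^2_{wv}S_j\|\le K,\qquad\|\nabla_wS_j\|,\ \|\nabla^2_{ww}S_j\|\le K\|v\|.\tag{5.1}$$
In case (a), put $c_2=1+\sqrt{2E(W^0)}$. Otherwise let $c_2$ bound all $|\mu_j'|$ and $|\mu_j''|$. Define
$$\eta_0=(18Qc_2K^2\rho^2)^{-1}.\tag{5.2}$$

**Lemma 5.1.** *Let $\eta\le\eta_0$ and $g_n=(\nabla_wE(W^n),N_n\nabla_vE(W^n))$. Then*
$$\Delta E(W^n)=-\eta N_n^{-2}\mathcal Q_n(g_n),\qquad\mathcal Q_n(x)=\|x\|^2-\tfrac12x\cdot A_nx,\tag{5.3}$$
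*where*
$$A_n=\eta\begin{pmatrix}N_n^{-2}E_{ww}&N_n^{-1}E_{wv}\\N_n^{-1}E_{vw}&E_{vv}\end{pmatrix}$$
*is evaluated at a point of the segment $[W^n,W^{n+1}]$, and $\|A_n\|\le1$. Each $S_j$ varies by at most $1$ on this segment.*

*Proof.* Identity (5.3) is Taylor's formula. Suppose inductively that $E(W^n)\le E(W^0)$, and put $\bar\eta=2Qc_2\eta\le(9K^2\rho^2)^{-1}$. By (5.1),
$$\|\Delta v^n\|\le\bar\eta K,\qquad\|\Delta w^n\|\le\bar\eta K\rho/N_n.$$
On the segment, therefore, $\|v\|\le2\rho N_n$, and $S_j$ varies by at most $3\bar\eta K^2\rho^2\le1$. Thus $|\mu_j'|,|\mu_j''|\le c_2$ there. By (5.1), the diagonal blocks of $A_n$ have norm at most $6\bar\eta K^2\rho^2$, and the other blocks at most $3\bar\eta K^2\rho^2$. Hence $\|A_n\|\le1$ and $E(W^{n+1})\le E(W^n)$. ∎

We now rescale. Until further notice, $\theta=(w,v)$ denotes $W/\rho\in\mathbb R^P\times\mathbb R^{2M}$, where $P=2ML$, and $\theta_n=W^n/\rho$. Put
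$$\mathcal E(\theta)=\eta\rho^{-2}(E(\rho\theta)-E_\star),\qquad N=\max\{1,\|v\|\},\qquad\tau_n=\sum_{m<n}N_m^{-2}.$$
For a function $F$, write $F_n=F(\theta_n)$. Define the normalized gradient, step and position by
$$DF=(\nabla_wF,N\nabla_vF),\qquad\sigma_n=(\Delta w_n,\Delta v_n/N_n),\qquad\xi=(w,\log N)\in\mathbb R^{P+1}.$$
Then (2.3) and Lemma 5.1 give
$$\sigma_n=-N_n^{-2}D\mathcal E(\theta_n),\qquad\Delta\mathcal E_n=-N_n^{-2}\mathcal Q_n(D\mathcal E(\theta_n)),\qquad\sum_nN_n^2\|\sigma_n\|^2<\infty.\tag{5.4}$$
In particular $\sum\|\Delta v_n\|^2<\infty$, so $N_n^2=O(n)$ and $\tau_n\to\infty$.

In the next three lemmas, "definable" refers to the real field with restricted analytic functions and all real powers. This structure is o-minimal and polynomially bounded [15]. We use the following standard consequences [14].

- First-order constructions, such as derivatives and suprema, preserve definability.
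- An unbounded definable subset of $(0,\infty)$ contains a half-line.
- A definable family of nonempty sets has a definable selection.
- A definable function $\varphi(T)$ is $C^1$ for large $T$. Either it is eventually zero, or $\varphi\sim aT^r$ and $T\varphi'/\varphi\to r$ for some $a\neq0$ and $r\in\mathbb R$.

Call a $C^1$ function $F$ on an open set $\Omega$ *tame* if it is definable as a function of $v$ and the exponentials of the real coordinates of $w$. By (A1), each $S_j$ is tame. In case (b), $\mathcal E$ is tame everywhere. In cases (a) and (c), it is tame on a set $\{\max_j|S_j|<B\}$ that contains the orbit.

For $b=(b^w,b^0)\in\mathbb R^P\times\mathbb R$, define the vector field $\hat b=(b^w,b^0v/N)$. Call a subspace $X\subset\mathbb R^{P+1}$ *admissible* if either $b^0=0$ for all $b\in X$, or $\|v\|>2$ on $\Omega$. In both cases
$$\hat b\cdot\hat x=b\cdot x\qquad(b\in X,\ x\in\mathbb R^{P+1}).$$
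Given an admissible $X$, we use three pieces of notation:

- $y$ is the orthogonal projection of $\xi$ onto $X^\perp$;
- $\Pi$ is the orthogonal projection onto $\{\hat b:b\in X\}^\perp$ at the point considered;
- $\gamma=\Pi DF$.

Lemmas 5.2 and 5.3 hold for every $P$.

**Lemma 5.2.** *Let $F$ be tame and $X$ admissible.*

*(a) There is $C$ such that $F\le C\|DF\|$ wherever $F$ is positive and sufficiently small.*

*(b) For each $b\in X^\perp$ there is $\delta>0$ with the following property. At any point where $0<F<\delta$, $\|DF-\gamma\|\le F^{1/2}\|\gamma\|$ and $\|y-sb\|\le\delta s$, with $s=-\log F$, one has*
$$|F+\hat b\cdot\gamma|\le F^\delta\|\gamma\|.\tag{5.5}$$

*Proof.* Consider a curve $\theta(T)$, definable in the above coordinates, with $F(\theta(T))=1/T$. The limit $x=\lim\xi/\log T$ exists, and $Tw'\to x^w$.

If $v$ is bounded, then $x^0=0$ and $Tv'\to0$. Otherwise $v=T^{x^0}\tilde v$, where $\tilde v$ has a nonzero limit and $T\tilde v'\to0$. In both cases $T(w',v'/N)=\hat x+o(1)$. Differentiating $F(\theta(T))=1/T$ gives
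$$-F=\hat x\cdot DF+o(\|DF\|).\tag{5.6}$$

If (a) fails, the definable function $\inf\{\|DF\|/F:F=1/T\}$ tends to zero. Definable selection then gives a curve with $\|DF\|=o(F)$, which contradicts (5.6).

For (b), let $\Sigma_T$ be the set where $F=1/T$ and $\|DF-\gamma\|\le F^{1/2}\|\gamma\|$. By (a), $\gamma\ne0$ on $\Sigma_T$ for large $T$. With $\sup\emptyset=0$, put
$$\varphi(T)=\sup_{\Sigma_T}\min\Big\{\frac{|F+\hat b\cdot\gamma|}{\|\gamma\|},\ e^{-\|y-b\log T\|_\infty}\Big\}.$$
The second entry is a minimum of real monomials in $T$, $N$ and the exponential coordinates. Hence $\varphi$ is definable.

Suppose that $\varphi$ has a positive limit. Select a curve in $\Sigma_T$ on which both entries are bounded away from zero. On it $y-b\log T$ is bounded, so $x-b\in X$. Then (5.6) becomes $-F=\hat b\cdot\gamma+o(\|\gamma\|)$, a contradiction.

Thus $\varphi(T)<T^{-\delta}$ for some $\delta>0$ and all large $T$. If $\|y-sb\|\le\delta s$, the second entry is at least $T^{-\delta}$, so the first is less than $T^{-\delta}$. Decreasing $\delta$ if necessary gives (b). ∎

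**Lemma 5.3.** *Let $F$ be tame and $X$ admissible. Let $\theta_n\in\Omega$ be any sequence with $\sum\|\sigma_n\|^2<\infty$ and $0<F_n\to0$. Suppose that, for some $h_n>0$ and all large $n$,*
$$\Pi\sigma_n=-h_n\gamma_n,\qquad-\Delta F_n\ge ch_n\|\gamma_n\|^2,\qquad\|DF(\theta_n)-\gamma_n\|\le F_n^{1/2}\|\gamma_n\|.$$
*Put $s_n=-\log F_n$. Then $F_n=O(\|\gamma_n\|)$, the ratio $y_n/s_n$ tends to some $b\in X^\perp$, and (5.5) holds at $\theta_n$ for large $n$.*

*Proof.* Put $l_n=h_n\|\gamma_n\|$. We first note that, for $x\in X^\perp$,
$$x\cdot\Delta y_n=-h_n\hat x\cdot\gamma_n+O(|x^0|\omega_n),\qquad\omega_n=\begin{cases}\|\sigma_n\|^2,&\|v_n\|>2,\\l_n,&\|v_n\|\le2.\end{cases}\tag{5.7}$$
Indeed, $\hat x\cdot\sigma_n=-h_n\hat x\cdot\gamma_n$ and
$$x\cdot\Delta y_n-\hat x\cdot\sigma_n=x^0\big(\Delta\log N_n-v_n\cdot\Delta v_n/N_n^2\big).$$
If $\|v_n\|>2$, expanding the logarithm gives (5.7). If $\|v_n\|\le2$, the bracket is $O(\|\Delta v_n\|)$. Admissibility then forces $b^0=0$ on $X$, so $\|\Delta v_n\|\le2\|\Pi\sigma_n\|=2l_n$.

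Lemma 5.2(a) gives $F_n=O(\|\gamma_n\|)$. Consequently
$$l_n\le C\frac{-\Delta F_n}{F_n}\le C\Delta s_n,\qquad\|\Delta y_n\|\le C(l_n+\|\sigma_n\|^2).\tag{5.8}$$
Thus $x_n=y_n/s_n$ is bounded. Applying Lemma 5.2(b) along each convergent subsequence of $x_n$ yields
$$F_n+\hat x_n\cdot\gamma_n=o(\|\gamma_n\|).\tag{5.9}$$

Let $b$ be a cluster point of $x_n$ of least norm. Take $\delta$ from Lemma 5.2(b), with $\delta<|b^0|$ if $b^0\ne0$. For $V_n=s_n\|x_n-b\|^2$, direct expansion gives
$$\Delta V_n=2(x_n-b)\cdot\Delta y_n+\frac{\|\Delta y_n\|^2}{s_n}+\Big(\|b\|^2-\frac{\|y_{n+1}\|^2}{s_ns_{n+1}}\Big)\Delta s_n.$$
The middle term is $O(\|\sigma_n\|^2)$. The last bracket is at most $\|b\|^2-\|x_{n+1}\|^2\le o(1)$, by the choice of $b$.

Now consider the indices with $\|x_n-b\|\le\delta$. By (5.5) and (5.9), $(\hat x_n-\hat b)\cdot\gamma_n=o(\|\gamma_n\|)$. If infinitely many of these indices have $\|v_n\|\le2$, then $x_n^0=(\log N_n)/s_n\to0$ along them, and the choice of $\delta$ forces $b^0=0$. So in both cases of (5.7),
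$$\Delta V_n\le o(1)\Delta s_n+C\|\sigma_n\|^2.$$
Given $0<\varepsilon\le\delta$, the inequality
$$V_n+C\sum_{m\ge n}\|\sigma_m\|^2\le\varepsilon^2s_n$$
therefore passes from $n$ to $n+1$ when $n$ is large. It holds for arbitrarily large $n$, because $b$ is a cluster point. Hence $x_n\to b$, and (5.5) follows. ∎

We return to the orbit (5.4) and extract its divergent directions one at a time. Say that *stage $k$ is reached* if there are

- orthogonal nonzero vectors $b_1,\dots,b_k$ spanning an admissible subspace $X$,
- a tame function $F$, defined at $\theta_n$ for large $n$, with $F_n\to0$,
- a constant $\nu>0$ and numbers $h_n\sim\Delta t_n$, where $t_n=\log_k\tau_n$,

such that
$$\xi_n-y_n-\sum_{j\le k}b_j\log_j\tau_n\ \text{ converges},\qquad\Pi\sigma_n=-h_n\gamma_n,\tag{5.10}$$
$$\Delta F_n=-h_n\mathcal Q_n(\gamma_n)+O\big(h_ne^{-\nu t_n}(1+\|\gamma_n\|^2)\big),\tag{5.11}$$
$$DF(\theta_n)-\gamma_n=O\big(e^{-\nu t_n}(1+\|\gamma_n\|)\big),\qquad\|\sigma_n\|^2=O\big(h_n(\|\gamma_n\|^2+e^{-\nu t_n})\big).\tag{5.12}$$
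The numbers $h_n$ are necessarily bounded. By (5.4), stage $0$ is reached with $F=\mathcal E$ and $h_n=N_n^{-2}$.

**Lemma 5.4.** *If stage $k$ is reached, then one of the following holds.*

*(I) $\sum\|\Pi\sigma_n\|<\infty$ and $t_nF_n\to0$.*

*(II) Stage $k+1$ is reached by adding a vector $b_{k+1}$, and $t_nF_n\to\|b_{k+1}\|^2$.*

*Proof.* All statements below are for large $n$.

*Step 1: absorbing the errors.* Choose $0<\beta\le\nu/9$ with $\beta h_n\le1/2$. Define $\lambda_{n+1}=(1-\beta h_n)\lambda_n$, starting from $1$. Then
$$e^{-3\beta t_n}\le\lambda_n\le e^{-\beta t_n/2},\qquad e^{-\nu t_n}\le\lambda_n^3,\qquad\Delta(\lambda_n^2)\le-\beta h_n\lambda_n^2.$$
Put $\tilde\gamma_n=(\gamma_n,\beta\lambda_n)$. By (5.11), both $F_n+\beta\lambda_n^2/4$ and $\tilde F_n=F_n+\beta\lambda_n^2/2$ decrease by at least $h_n\|\tilde\gamma_n\|^2/8$ at each step. Both tend to zero, so $\tilde F_n\ge\beta\lambda_n^2/4$ and $|F_n|\le\tilde F_n$. By (5.12),
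$$DF(\theta_n)-\gamma_n=O(\lambda_n^2\|\tilde\gamma_n\|)=O(\tilde F_n\|\tilde\gamma_n\|).$$

Regard $\lambda\in(-2,2)$ as an extra coordinate of $w$. The function $\tilde F=F+\beta\lambda^2/2$ is tame, so Lemma 5.3 applies to it. With $s_n=-\log\tilde F_n$, we obtain $b\in X^\perp$ and $0<\delta\le1/2$ such that
$$y_n/s_n\to b,\qquad\tilde F_n=O(\|\tilde\gamma_n\|),\qquad|\tilde F_n+\hat b\cdot\gamma_n|\le\tilde F_n^\delta\|\tilde\gamma_n\|.\tag{5.13}$$

*Step 2: the case $b=0$.* Here $\|\tilde\gamma_n\|\ge\tilde F_n^{1-\delta}$. Therefore
$$h_n\|\gamma_n\|\le8\tilde F_n^{\delta-1}(-\Delta\tilde F_n)\le-\frac8\delta\Delta(\tilde F_n^\delta),\qquad\Delta(1/\tilde F_n)\ge\tfrac18h_n\tilde F_n^{-2\delta}.$$
The first estimate gives summability, and the second gives $t_n\tilde F_n\to0$. This proves (I). From now on we assume $b\ne0$.

*Step 3: the curvature along $b$ is small.* By (5.8) and the Cauchy–Schwarz inequality, $\|y_n\|=O(\sqrt{t_n})$. Hence $s_n=O(\sqrt{t_n})$, and $\lambda_n$ is eventually smaller than any fixed power of $\tilde F_n$. It follows that $F_n\sim\tilde F_n$ and $F_n=O(\|\gamma_n\|)$. With $\varepsilon_n=F_n^\delta$, relations (5.11)–(5.13) become
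$$\hat b\cdot\gamma_n=-F_n+O(\varepsilon_n\|\gamma_n\|),\qquad DF(\theta_n)-\gamma_n=O(\varepsilon_n\|\gamma_n\|),\tag{5.14}$$
$$\Delta F_n=-h_n\big(\mathcal Q_n(\gamma_n)+O(\varepsilon_n\|\gamma_n\|^2)\big),\qquad\|\sigma_n\|^2=O(h_n\|\gamma_n\|^2).\tag{5.15}$$

We also have
$$\xi_n=\sum_{j\le k}b_j\log_j\tau_n+s_nb+o(s_n),\qquad s_n=o(t_n).$$
So every linear form $\ell$ with $\ell(b)\ne0$ satisfies $|\ell(\xi_n)|\ge cs_n$. After decreasing $\delta$, this has two consequences.

First, if $b^0\ne0$, then $N_n^{-1}=O(\varepsilon_n)$. In that case we intersect $\Omega$ with $\{\|v\|>2\}$. Thus $X'=X\oplus\mathbb Rb$ is admissible.

Second, let $U$ be the real or imaginary part of the input of a hidden neuron at a training sample. It is a linear form in $w$. If $U(b^w)\ne0$, then (A1) shows that $f'(U)$ and $f''(U)$ are $O(\varepsilon_n)$ on $[\theta_n,\theta_{n+1}]$.

Let $J_n=\operatorname{diag}(I,N_nI)$, and let $\partial$ denote differentiation along the constant vector $J_n\hat b=(b^w,0)+(0,b^0v_n)$. At the Taylor point of Lemma 5.1,
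$$A_n\hat b=\frac{\eta}{\rho^2N_n^2}\sum_j\big(\mu_j''\,(\partial S_j)\,J_n\nabla S_j+\mu_j'\,J_n\nabla\partial S_j\big),\qquad J_n\nabla S_j=O(N_n).$$
The part $(b^w,0)$ contributes $O(N_n\varepsilon_n)$ to both $\partial S_j$ and $J_n\nabla\partial S_j$. By linearity in $v$, the other part contributes $b^0(S_j+O(1))$ and $O(|b^0|N_n)$, respectively. In each case of (A2), the quantities $\mu_j'$ and $(1+|S_j|)\mu_j''$ are bounded at these points. Hence
$$A_n\hat b=O(\varepsilon_n+|b^0|/N_n)=O(\varepsilon_n).\tag{5.16}$$

*Step 4: the control function.* Put $a=b/\|b\|^2$, $r=a\cdot\xi$ and $G=e^rF$. Then $G$ is tame and $r_n\sim s_n$. Let $\Pi'$ be the projection associated with $X'$, and put $\pi_n=\Pi'DF(\theta_n)$, so that $\gamma_n=(\hat b\cdot\gamma_n)\hat a+\pi_n$. Since $DG=e^r(DF+F\hat a)$, relations (5.14) and (5.16) give
$$\|\gamma_n\|=O(F_n+\|\pi_n\|),\qquad DG(\theta_n)=e^{r_n}\big(\pi_n+O(\varepsilon_n\|\gamma_n\|)\big),\tag{5.17}$$
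$$\mathcal Q_n(\gamma_n)=\|a\|^2F_n^2+\mathcal Q_n(\pi_n)+O(\varepsilon_n\|\gamma_n\|^2).\tag{5.18}$$
By (5.7), (5.14) and (5.15),
$$\Delta r_n=\|a\|^2h_nF_n+O\big(h_n\varepsilon_n\|\gamma_n\|+h_n\|\gamma_n\|^2\big).\tag{5.19}$$
The error term is summable, because
$$h_n\|\gamma_n\|^2=O(-\Delta F_n),\qquad h_n\varepsilon_n\|\gamma_n\|=O(-F_n^{\delta-1}\Delta F_n).$$
We also obtain $\Delta r_n=O(F_n^{1/2})$ and $F_n\Delta r_n=O(h_n\|\gamma_n\|^2)$.

Insert (5.15), (5.18) and (5.19) into the identity
$$\Delta G_n=e^{r_n}\big((e^{\Delta r_n}-1)F_n+e^{\Delta r_n}\Delta F_n\big).$$
The terms $\|a\|^2h_nF_n^2$ cancel, leaving
$$\Delta G_n=-e^{r_n}h_n\big(\mathcal Q_n(\pi_n)+O(\varepsilon_n\|\gamma_n\|^2)\big).\tag{5.20}$$
By (5.17), $\Delta G_n/G_n\le Ch_n\varepsilon_nF_n$, which is summable. So $G_n$ has a finite limit.

Suppose that this limit is zero. Lemma 5.2(a) for $G$, together with (5.17), gives $\|\gamma_n\|=O(\|\pi_n\|)$. Then (5.20) yields
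$$\Delta\log G_n\le-ch_n\|\gamma_n\|^2/F_n\le-c'\Delta r_n$$
for some $c'>0$. Summing contradicts $\log G_n=r_n-s_n+o(1)=o(r_n)$. Thus the limit is positive.

*Step 5: the next stage.* Let $u_n=\|a\|^2\sum_{m<n}h_mF_m$. By (5.19), $r_n-u_n$ converges, so $\|a\|^2e^{u_n}F_n$ has a limit $c_\star>0$. Therefore
$$\Delta e^{u_n}\sim\|a\|^2e^{u_n}F_nh_n\sim c_\star\Delta t_n,$$
and $e^{u_n}\sim c_\star t_n$. It follows that $t_nF_n\to\|b\|^2$ and that $r_n-\log t_n$ has a finite limit $r_\star$.

Put $m_n=e^{r_n-r_\star}\sim t_n$, and define
$$b_{k+1}=b,\qquad F'=e^{-r_\star}G-\|b\|^2,\qquad h_n'=h_n/m_n,\qquad t_n'=\log t_n,\qquad\nu'=\delta.$$
Then $F_n'\to0$, $h_n'\sim\Delta t_n'$ and $\gamma_n'=m_n\pi_n$. Since $y_n-y_n'=r_nb$ and $\Pi'\sigma_n=-h_n\pi_n$, condition (5.10) holds for the new data. Moreover,
$$m_n\|\gamma_n\|=O(1+\|\gamma_n'\|),\qquad\varepsilon_n=O(e^{-\delta t_n'}).$$
Hence (5.20) gives (5.11), and (5.17) gives the first part of (5.12). The second part follows from (5.15) and the identity $h_n\|\gamma_n\|^2=h_n'm_n^{-1}(m_n\|\gamma_n\|)^2$. This proves (II). ∎

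**Proof of Theorem 3.1.** Statements (i) and (ii) follow from Lemma 5.1 by summing (5.3).

(iii) The $b_j$ are orthogonal, so alternative (I) occurs at some stage $k\le P+1$. Then $y_n$ converges by (5.7), and (5.10) shows that
$$\xi_n-\sum_{j\le k}b_j\log_j\tau_n\quad\text{converges}.\tag{5.21}$$

If all $b_j^0$ vanish, then $N_n$ is bounded and $\|\Delta v_n\|\le N_n\|\Pi\sigma_n\|$. Otherwise $\|v_n\|\to\infty$. In that case the component of $\Delta v_n/N_n$ orthogonal to $v_n$ has norm at most $\|\Pi\sigma_n\|$, so
$$\|\Delta(v_n/N_n)\|\le\|\Pi\sigma_n\|+C\|\sigma_n\|^2.$$
In both cases the sequence $v_n/N_n$ has finite length.

It remains to replace $\tau_n$ by $n$. Put $b_1=0$ if $k=0$, and let $\vartheta=1+2b_1^0$. Since $N_n\ge1$, we have $\vartheta\ge1$. By (5.21), $\tau_nN_n^2\sim\Phi(\tau_n)$, where
$$\Phi(\tau)=C\tau\prod_{j\le k}(\log_{j-1}\tau)^{2b_j^0},\qquad\Phi'(\tau)\sim\vartheta\,\Phi(\tau)/\tau.$$
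As $\Delta\tau_n=N_n^{-2}$, we get $\Delta\Phi(\tau_n)\to\vartheta$. Hence
$$\tau_nN_n^2\sim\vartheta n.\tag{5.22}$$
Taking logarithms shows that
$$\vartheta\log\tau_n+2\sum_{j\ge2}b_j^0\log_j\tau_n-\log n$$
converges. Consequently $\log_j\tau_n-\log_jn$ converges for each $j\ge2$. Substitution in (5.21) shows that $\xi_n-\sum_jB_j\log_jn$ converges, where
$$B_1=b_1/\vartheta,\qquad B_j=b_j-2b_j^0B_1\quad(j\ge2).$$
These vectors are linearly independent. Writing $B_j=(p_j/\rho,\alpha_j)$ and undoing the scaling gives (3.1).

(iv) We have $\alpha_1=b_1^0/\vartheta\in[0,1/2)$ and $\vartheta=(1-2\alpha_1)^{-1}$. Lemma 5.4 at stage $0$ gives $\tau_n\mathcal E_n\to\|b_1\|^2$. By (5.22), $n\mathcal E_n/N_n^2\to\vartheta\|B_1\|^2$, which is (3.2). By (5.3),
$$\sum_{m=n}^{2n}\|\nabla E(W^m)\|^2\le\frac2\eta\,(E(W^n)-E_\star)\max_{n\le m\le2n}N_m^2.$$
Together with (3.1) and (3.2), this proves (3.3).

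If $k=0$, then $n(E(W^n)-E_\star)\to0$ and $W^n$ converges, and its limit is stationary by (ii). If $k\ge1$, the limit in (3.2) is positive, and $\|W^n\|\to\infty$ by (3.1). ∎

**Proof of Theorem 3.2.** We use the following result [9, Theorem 1.1]. If a $C^1$ function and a set are definable in the same o-minimal structure, then the times at which a gradient trajectory of the function lies in the set form a finite union of intervals and points.

(i) Put $t_n=\sum_{m<n}\eta_m$, so that $t_n\to\infty$. Comparison with an integral gives $t_{n+1}\le2\eta\sqrt{\log(n+2)}$, and hence
$$\eta_n\le2\eta\exp\big(-t_{n+1}^2/(4\eta^2)\big).\tag{5.23}$$
Let $\mathcal B_t$ be the closed ball about $W^0$ of radius $1+\sqrt{2tE(W^0)}$. By (5.1), there is $\Lambda\ge1$, independent of $\eta$ and $t$, such that
$$\|\nabla E\|,\ \|\nabla^2E\|\le\Lambda(1+t)\quad\text{on }\mathcal B_t.$$
Take $\eta\le1/(4\Lambda)$. Then $\eta_n\Lambda(1+t_n)\le1$ by (5.23).

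Suppose that $\Delta E(W^m)\le-\frac12\eta_m\|\nabla E(W^m)\|^2$ for all $m<n$. The Cauchy–Schwarz inequality gives $\|W^n-W^0\|^2\le2t_nE(W^0)$. The next step has length at most $1$, so it stays in $\mathcal B_{t_n}$. Taylor's formula now gives the same descent inequality for $m=n$. This proves (i).

(ii), (iii) Let $x(t)$ be the piecewise linear curve with $x(t_n)=W^n$. It satisfies $\|x(t)-W^0\|^2\le2tE(W^0)$, and by (5.23),
$$\|\dot x+\nabla E(x)\|\le\Lambda^2(1+t)^2e^{-4\Lambda t^2}.$$
Solve $\dot\phi_T=-\nabla E(\phi_T)$ backward in time from $\phi_T(T)=x(T)$. As long as $\|\phi_T-x\|\le1$, Gronwall's inequality gives
$$\|\phi_T(t)-x(t)\|\le\int_t^\infty\Lambda^2(1+s)^2e^{\Lambda(s+s^2/2)-4\Lambda s^2}\,ds.$$
The right side is at most $e^{-t^2}$ for $t\ge t_\star$, where $t_\star\ge1$ does not depend on $T$. So the estimate holds throughout $[t_\star,T]$. Let $T\to\infty$ along a sequence for which $\phi_T(t_\star)$ converges. We obtain a trajectory $\phi$ of $-\nabla E$ with
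$$\|\phi(t)-x(t)\|\le e^{-t^2}\qquad(t\ge t_\star).$$

Applying the quoted theorem to superlevel sets shows that every definable real function has a limit in $[-\infty,\infty]$ along $\phi$. This covers the coordinates of $W$, the function $\|\nabla E\|$, and the real and imaginary parts of the output at any fixed $z$. These functions have Lipschitz constants $O(1+t)$ on $\mathcal B_t$, so they have the same limits along $W^n$.

The limit of $\|\nabla E\|$ is zero because $\int_{t_\star}^\infty\|\nabla E(\phi)\|^2dt<\infty$. The limits of the outputs are finite because $g$ is bounded. ∎

## 6. Conclusion

The bound on the output weights in [2] cannot simply be deleted. Under (A1) and (A2), it becomes unnecessary once the hidden-layer step is damped, and the asymptotic form of the weights and of the error can then be determined from every initial point.

Three questions about the damped algorithm remain open here. When $\|v^n\|\to\infty$, we have shown that the hidden-layer gradient vanishes in mean square and after division by $N_n$, but not term by term. We have not shown that the network outputs converge in that case. We have also not treated a tanh output neuron whose inputs are unbounded. For bounded activations, Theorem 3.2 has none of these restrictions, but it needs a rapidly decaying learning rate and gives no convergence rate.
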